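# The Consistency–Robustness Frontier of Frugal Procurement Auctions, up to Constant Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer must hire a team of sellers, each with one private cost, and holds an unreliable prediction of these costs. An auction is judged by its *frugality ratio*: the buyer's total cost divided by the cost of the best solution disjoint from an optimal one, however ties among optima are broken.

We determine the optimal trade-off between consistency and robustness, up to a small constant, for every upward-closed set system with two disjoint feasible sets. Let $\phi^*$ be the best deterministic frugality ratio without predictions. Let $\psi$ be the largest number of sellers who become indispensable when one seller is deleted from a union of two disjoint feasible sets. For every $\alpha\ge1$, the best robustness of an $\alpha$-consistent deterministic truthful auction lies between $m$ and $2m+1$, where $m=\max\{\phi^*,\psi/\alpha\}$. An analogous statement holds for randomized auctions. A single auction achieves ratio $O(\min\{\alpha\eta^2,m\})$ for all multiplicative prediction errors $\eta$ at once. For path auctions whose paths have at most $n$ edges, the optimal worst-case ratio is $\Theta(\min\{\eta^2,n\})$.

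The construction also applies when the buyer bears a public, nonincreasing service cost. For metric facility location and $\epsilon\le1/5$, it spends the *optimal* cost plus at most $\epsilon$ times the benchmark when predictions are correct. Its robustness is $3+1/\epsilon$, within an additive $3$ of the best possible for deterministic auctions.

## 1 Introduction

An agency that leases network links or acquires sites for its branches buys from owners who know their costs better than it does. A truthful auction elicits these costs, but it can be expensive. When several sellers are useful only together, each may be paid as though it alone had beaten the competing solution. The frugality literature [AT02, Tal03] measures this overpayment against the second-best solution. The best achievable ratio is $1$ for matroids, constant for metric facility location, and linear in the worst case for paths.

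Buyers often have cost estimates from earlier purchases. The learning-augmented framework asks for auctions that spend little when the estimates are correct (*consistency*) and keep a guarantee when they are not (*robustness*). Xu and Lu [XL22] studied such auctions for paths. Balkanski, DeFilippis, Gkatzelis and Tan [BDGT25] studied them for facility location and asked for the Pareto frontier between the two guarantees.

We consider this question for all procurement problems together. How much robustness must a buyer give up in order to use a prediction, and which feature of the problem decides the amount?

### 1.1 Our Results

Throughout, each seller has one private cost, the buyer may hire redundant sellers, and two disjoint solutions exist. Guarantees must hold for every choice among tied optimal solutions.

Our main result is that, for set systems, two numbers determine the frontier up to a small constant. One is the optimal ratio $\phi^*$ without predictions. The other is the *dependency number* $\psi$ described in the abstract. The best robustness $\beta^*(\alpha)$ of a deterministic $\alpha$-consistent auction satisfies

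$$m\le\beta^*(\alpha)\le m+\phi^*+1,\qquad m=\max\{\phi^*,\psi/\alpha\}$$

(Theorem 5.1). The frontier thus follows the hyperbola $\alpha\beta=\psi$ until it reaches the floor $\phi^*$. Randomization can lower the hyperbola by a factor of at most two. The upper bound is a black-box reduction that adds predictions to any truthful auction, so we do not need to compute $\phi^*$.

Our second result is that tolerance to error costs only a constant factor. From any auction for a set system with ratio $\phi$, we build one $\alpha$-consistent auction whose ratio at error $\eta$ is at most

$$3\min\{\alpha\eta^2,\ \max\{\phi,\psi/\alpha\}\}$$

(Theorem 6.1). The designer needs no estimate of $\eta$. For paths with at most $n$ edges we obtain $3\min\{\eta^2,n\}$ in polynomial time, with a lower bound of $\frac14\min\{\eta^2,n\}$.

Our third result covers public service costs, such as connection costs. We determine the frontier of every such problem within constant factors, against a more demanding benchmark given by the best pair of disjoint solutions (Theorem 5.2). For metric facility location and the usual benchmark, correct predictions bring the buyer's cost arbitrarily close to that of the *best* solution, with deterministic robustness within an additive $3$ of optimal (Corollary 5.3).

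### 1.2 Related Work

The disjoint benchmark is due to Archer and Tardos [AT02] and Talwar [Tal03]. Elkind, Sahai and Steiglitz [ESS04] and Karlin, Kempe and Tamir [KKT05] proved lower bounds by changing one bid in each of two competing solutions, and our lower bounds adapt that method. The spectral auctions of [CEGP10, KSM10] use the graph formed by pairs of sellers that cannot both be rejected. Our $\psi$ is a maximum degree in graphs of this kind.

Mechanism design with predictions was introduced in [ABGOT22, XL22]. For $N$ sellers and a parameter $1\le\gamma\le N^{1/3}$, the path auction of [XL22] has consistency $O(\gamma)$ and robustness $O(N^2/\gamma)$. Lu, Wan and Zhang [LWZ24] add predictions to black-box revenue-maximizing auctions with an additive loss in robustness. We borrow their idea of choosing each bidder's rule according to the prediction errors visible in the other bids. Procurement adds the difficulty that a rejected seller must be replaced, and the replacements can also bid strategically.

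Balkanski et al. [BDGT25] prove that VCG has frugality ratio $3$ for metric facility location, and we use this upper bound. They also state a $(1+\epsilon)$-consistent, $\max\{5,3+2/\epsilon\}$-robust auction, which we do not use. As written, it inflates bids only inside the exact predicted set. If a remote, nearly free facility is added to their star instance, the predicted set together with that facility escapes inflation, and payments stay close to those of VCG. Corollary 5.3 proves a stronger consistency guarantee by another method.

## 2 Preliminaries

**Procurement problems.** There is a finite set $L$ of sellers, and seller $\ell$ has a private cost $o_\ell\ge0$. A public *service cost* $d:2^L\to[0,\infty]$ is nonincreasing under inclusion, and some two disjoint sets have finite service cost. We write $o(S)=\sum_{\ell\in S}o_\ell$ and $c_o(S)=o(S)+d(S)$.

In a *set system*, $d$ is $0$ on feasible sets and $\infty$ elsewhere. In *metric facility location*, the sellers and a nonempty set of users are points of a metric space, and $d(S)=\sum_u\operatorname{dist}(u,S)$.

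**Frugality.** Let $V(o)=\min_S c_o(S)$. The benchmark of [Tal03, BDGT25] is

$$F(o)=\min\{c_o(S):S\text{ is disjoint from some optimal set}\}.$$

The word "some" makes a guarantee hold under every tie-breaking rule. We also use

$$V_{-\ell}(o)=\min_{S\not\ni\ell}c_o(S),\qquad B(o)=\min_{X\cap Y=\emptyset}\max\{c_o(X),c_o(Y)\}.$$

Note that $V_{-\ell}$ does not depend on $o_\ell$.

**Observation 2.1.** *We have $V\le V_{-\ell}\le B\le F$. If $\lambda\ge1$ and $o'\ge o/\lambda$, then $B(o')\ge B(o)/\lambda$.*

*Proof.* One of any two disjoint sets avoids $\ell$, so $V_{-\ell}\le B$. An optimal set and a set disjoint from it form a candidate pair, so $B\le F$. Finally, $c_{o'}(S)\ge c_o(S)/\lambda$ for every $S$. ∎

**Truthful auctions.** An auction maps bids $b$ to hired sellers and payments. Its *cost* is the sum of its payments and the service cost. By *truthful* we mean truthful and individually rational. For randomized auctions, these properties and the cost are taken in expectation. Let $x_\ell(b)$ be the probability that $\ell$ is hired.

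**Lemma 2.2** ([Mye81, AT01]). *In a truthful auction, $x_\ell$ is nonincreasing in $b_\ell$, and the expected payment to $\ell$ is at least*

$$p_\ell(b)=b_\ell x_\ell(b)+\int_{b_\ell}^\infty x_\ell(z,b_{-\ell})\,dz.\tag{1}$$

*Conversely, every nonincreasing rule with finite integrals is truthful with payments (1).*

We therefore assume payments (1). For a deterministic rule these are threshold payments. Monotonicity gives

$$p_\ell(b)\ge z\,x_\ell(z,b_{-\ell})\quad\text{for all }z\ge b_\ell.\tag{2}$$

The VCG auction has cost $V+\sum_\ell(V_{-\ell}-V)$, whichever optimal set it selects.

An auction has *frugality ratio* $\phi\ge1$ if its cost at every $o$ is at most $\phi F(o)$. Let $\phi^*$ be the infimum over truthful auctions.

**Predictions.** A learning-augmented auction also receives a prediction $\hat o$, and is truthful for every fixed $\hat o$. It is *$\alpha$-consistent* if its cost is at most $\alpha F(o)$ whenever $\hat o=o$. It is *$\beta$-robust* if its cost is always at most $\beta F(o)$. Here $\alpha,\beta\ge1$. Let $\beta^*(\alpha)$ be the infimum robustness of $\alpha$-consistent auctions. The *error* $\eta\in[1,\infty]$ is the least number with $\hat o/\eta\le o\le\eta\hat o$, and is infinite if there is none.

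**Definition 2.3 (Dependency number).** Let $s\ge0$, let $X,Y$ be disjoint sets of finite service cost, and let $f\in X$. A seller $\ell\in Y$ *depends on* $f$ if

$$d\big((X\cup Y)\setminus\{f,\ell\}\big)>s\max\{d(X),d(Y)\}.$$

Let $\psi(s)$ be the largest number of dependent sellers over all such $X,Y,f$.

The function $\psi(s)$ is nonincreasing. In a set system, the condition says that removing both $f$ and $\ell$ from $X\cup Y$ destroys feasibility. It does not involve $s$, and we write $\psi$. Three examples follow.

- For spanning sets of a matroid, $\psi\le1$: some one element of $Y$ can replace $f$, and no other element is dependent.
- For vertex covers of a bipartite graph, $\psi$ is the maximum degree.
- For two parallel paths with $a\ge a'$ edges, $\psi=a$.

## 3 A Lower Bound for Every Set System

Paying a seller little means rejecting it when it asks for slightly more. The auction must then hire a replacement at its predicted cost. By truthfulness, it must keep paying that amount if the replacement lowers its bid to zero.

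**Theorem 3.1.** *Fix a set system and a $\beta$-robust truthful auction. The supremum of its cost over correct predictions with $V=0$ and $F\le1$ is at least $\psi/\beta$ if the auction is deterministic, and at least $\psi/(2\beta)$ if it is randomized.*

*Proof.* Assume $\psi\ge1$. Let $X,Y,f$ attain $\psi$, and let $D\subseteq Y$ be the dependent sellers. Predict cost $1$ for $f$, cost $0$ for the rest of $X\cup Y$, and cost $H>\beta$ for all other sellers, whom we call outsiders. At this profile $Y$ is optimal, so $V=0$ and $F\le1$.

Fix $\ell\in D$ and $0\le z<1/\beta$. Obtain $b'$ from the prediction by changing $\ell$'s bid to $z$. Every feasible set contains $\ell$, $f$ or an outsider. Hence $Y$ is still optimal and $F(b')\le1$. By robustness, the auction hires a feasible set almost surely at $b'$, and hires an outsider with probability at most $\beta/H$.

Obtain $b''$ from $b'$ by lowering $f$'s bid to $0$. Now $X$ is optimal and $F(b'')\le z$. By (2) and robustness,

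$$x_f(b')\le p_f(b'')\le\beta z.$$

It follows that $x_\ell(b')\ge1-\beta z-\beta/H$. By (1), the payment to $\ell$ at the prediction is at least $(1-\beta/H)^2/(2\beta)$. Sum over $D$ and let $H\to\infty$.

For a deterministic auction, probabilities below $1$ are zero. Thus $\ell$ is hired for every $z<1/\beta$, and is paid at least $1/\beta$. ∎

This proof uses robustness only on profiles with at most two wrong predictions. Also, VCG pays $1$ to each member of $D$ at the predicted profile, so $\psi$ is at most the frugality ratio of VCG.

## 4 A Learning-Augmented Auction for Every Procurement Problem

Our auction, **Backup**, combines a truthful auction $M$ with a *plan* computed from the prediction alone. A plan consists of:

- a reference price $t_\ell\ge\hat o_\ell$ for each seller;
- a default solution $T_0$;
- a backup solution $T_e\not\ni e$ for each seller $e$.

Section 4.2 constructs the plan from parameters $r,K,s$. We use the conventions $0/0=0$ and $z/0=\infty$ for $z>0$.

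> **Auction 1: Backup**
>
> **Input:** bids $b$, a plan, an auction $M$, and a tolerance $\lambda\ge1$.
>
> Call $b_\ell$ *low* if $b_\ell<\hat o_\ell/\lambda$, and *high* if $b_\ell>\lambda t_\ell$.
>
> If all ratios $b_\ell/t_\ell$ are at most $1$, set $e=0$ and $y=1$. Otherwise let $e$ be the seller with the largest ratio, breaking ties in a fixed order, and set $y=\min\{\lambda,b_e/t_e\}$.
>
> **Rule 1.** Hire $f\in T_e$ if no seller other than $e$ bids high and no seller other than $f$ bids low.
>
> **Rule 2.** Hire a winner $f$ of $M(b)$ if some seller bids low or some seller other than $f$ bids high.
>
> **Output:** all sellers hired by either rule, with payments (1).

**Theorem 4.1.** *Fix a procurement problem, a truthful auction $M$, and parameters $r,K,\lambda\ge1$ and $s\ge0$. Put*

$$\delta=\psi(s)/r,\qquad C=\max\{1,(s+2)/K\}+\delta.$$

*Backup is truthful, and is deterministic if $M$ is. Its cost at $o$ satisfies the following.*

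1. *If $\hat o=o$, it is at most $V(o)+\delta B(o)$ and at most $\max\{V(o),(1/K+\delta)B(o)\}$.*
2. *If $\eta\le\lambda$, it is at most $C\eta^2B(o)$.*
3. *For every prediction, it is at most $\operatorname{cost}_M(o)+\max\{r,K\lambda^2,C\lambda^2\}B(o)$.*

We prove truthfulness, construct the plan, and then establish the three bounds.

### 4.1 Truthfulness of Backup

Let $a_f(b)$ indicate that Rule 1 hires $f$. Let $g_f(b)$ indicate that some seller bids low or some seller other than $f$ bids high.

**Lemma 4.2.** *Backup is truthful for every plan, and*

$$p_f(b)\le a_f(b)\,y\,t_f+g_f(b)\,p_f^M(b).\tag{3}$$

*Proof.* Fix $b_{-f}$. If Rule 1 hires $f$, then $f\ne e$. Lowering $b_f$ changes neither $e$ nor $y$, and preserves the conditions of Rule 1. So the bids at which Rule 1 hires $f$ form an initial interval on which $e$ and $y$ are constant. On this interval $b_f$ is not high, and $b_f/t_f$ is at most $b_e/t_e$ (or at most $1$ if $e=0$). The interval is therefore contained in $[0,yt_f]$.

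The function $g_f$ is also nonincreasing in $b_f$. Hence so is the hiring probability $\max\{a_f,g_fx_f^M\}$. Bound this probability by $a_f+g_fx_f^M$ in (1). An indicator that vanishes at $b_f$ vanishes at all larger bids, so we obtain (3). The integrals are finite, and Lemma 2.2 gives truthfulness. ∎

### 4.2 Constructing the Plan

Write $\hat c,\hat V,\hat V_{-\ell},\hat B$ for the quantities at $\hat o$, and let $B_f=B(0,\hat o_{-f})$. Observation 2.1 gives

$$\hat V\le\hat V_{-f}\le B_f\le\hat B.\tag{4}$$

Call $f$ *heavy* if $\hat o_f>KB_f$. Offering a heavy seller its predicted cost is dangerous, because it can collapse the benchmark by lowering its own bid. However, that very collapse exhibits two disjoint solutions that are cheap apart from this seller. They supply backups for everyone except its dependents.

**Lemma 4.3.** *There is a plan with the following properties.*

- **(P0)** $t(T_0)+d(T_0)$ *is at most both $\hat V+\delta\hat B$ and $\max\{\hat V,(1/K+\delta)\hat B\}$.*
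- **(P1)** $t(T_e)+d(T_e)\le C\hat B$ *for all $e\in L\cup\{0\}$.*
- **(P2)** *For all $e\in L\cup\{0\}$ and $f\in T_e$, either $t_f\le KB_f$, or $e\in L$ and $t_f\le\hat V_{-e}\le rt_e$.*

*Proof.* Let $T_0$ be optimal for $\hat o$. No member $f$ of $T_0$ is heavy, since $\hat o_f\le\hat V\le B_f$. Let $X_0,Y_0$ attain $\hat B$.

**Case one: $X_0\cup Y_0$ contains no heavy seller.** Set $t=\hat o$. For each seller $e$, let $T_e$ be one of $X_0,Y_0$ that avoids $e$. The default costs $\hat V$, each backup costs at most $\hat B$, and no set in the plan contains a heavy seller. All three properties hold.

**Case two: $X_0\cup Y_0$ contains a heavy seller.** Among all heavy sellers in $L$, let $h$ have the least predicted cost. Then $\hat o_h\le\hat B$, so

$$B_h<\hat o_h/K\le\hat B/K.\tag{5}$$

Let $X,Y$ attain $B_h$. One of them contains $h$, since otherwise $\hat B\le B_h$. Say $h\in X$, and put $Z=(X\cup Y)\setminus\{h\}$. We have

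$$\hat o(X\setminus\{h\})+d(X)\le B_h,\qquad \hat c(Y)\le B_h.\tag{6}$$

Every member of $Z$ has predicted cost at most $B_h<\hat o_h$, and so is not heavy. Define

$$D=\{\ell\in Y:d(Z\setminus\{\ell\})>sB_h\}.$$

By (6), each member of $D$ depends on $h$. Thus $|D|\le\psi(s)$. Complete the plan as follows.

- For $e\in D$, set $t_e=\max\{\hat o_e,\hat V_{-e}/r\}$, and let $T_e$ attain $\hat V_{-e}$.
- For $e\in L\setminus D$, set $t_e=\hat o_e$ and $T_e=Z\setminus\{e\}$.

The total markup $\sum_e(t_e-\hat o_e)$ is at most $|D|\hat B/r\le\delta\hat B$. By (5) and (6), $\hat V\le\hat c(Y)\le\hat B/K$. This proves (P0).

For (P1), we bound $\hat c(T_e)$ and add the markup.

- If $e\in D\cup\{0\}$, then $\hat c(T_e)\le\hat B$.
- If $e\in Y\setminus D$, then $\hat c(T_e)\le\hat o(Z)+sB_h\le(s+2)B_h$.
- If $e\in L\setminus Y$, then $T_e\supseteq Y$, so $\hat c(T_e)\le\hat o(X\setminus\{h\})+\hat c(Y)\le2B_h$.

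Together with (5), these give (P1).

Every non-heavy seller $f$ satisfies $t_f\le KB_f$, because $\hat o_f\le KB_f$ and, by (4), $\hat V_{-f}/r\le B_f$. A heavy seller $f$ lies in neither $T_0$ nor $Z$. It can therefore appear only in a set $T_e$ with $e\in D$, where $t_f=\hat o_f\le\hat V_{-e}\le rt_e$. This proves (P2). ∎

### 4.3 Consistency and Robustness of Backup

*Proof of Theorem 4.1.* Use the plan of Lemma 4.3. By Lemma 4.2 we may take $b=o$. There are three cases.

**Case one: no bid is low or high.** Every $g_f$ is zero, and Rule 1 hires exactly $T_e$. By (3) and (P1), the cost is at most

$$y\,t(T_e)+d(T_e)\le yC\hat B.$$

Since $y\le\lambda$ and $\hat B\le\lambda B(o)$, this is at most $C\lambda^2B(o)$.

Parts 1 and 2 fall within this case. If $o=\hat o$, then $e=0$ and $y=1$, so (P0) gives part 1. If $\eta\le\lambda$, then no bid is low or high, $y\le\eta$, and $\hat B\le\eta B(o)$. This gives part 2.

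**Case two: no bid is low, and exactly one is high.** The high bidder is $e$, and Rule 1 hires all of $T_e$. The service cost is thus at most $d(T_e)$. By (3), the total cost is at most

$$\operatorname{cost}_M(o)+\lambda t(T_e)+d(T_e)\le\operatorname{cost}_M(o)+C\lambda^2B(o).$$

**Case three: some bid is low, or at least two are high.** Rule 2 hires every winner of $M$, so the service cost is at most that of $M$. If Rule 1 hires nobody, (3) bounds the cost by $\operatorname{cost}_M(o)$.

Otherwise there is exactly one low bidder $f$, and Rule 1 hires only $f$. The extra cost is at most $yt_f$, and $o_\ell\ge\hat o_\ell/\lambda$ for all $\ell\ne f$. We apply (P2).

If $t_f\le KB_f$, then $B(o)\ge B_f/\lambda$ gives $yt_f\le K\lambda^2B(o)$.

Otherwise $e$ is a seller and $t_f\le\hat V_{-e}\le rt_e$. Let $S\not\ni f$ attain $V_{-f}(o)$, so that $c_o(S)\le B(o)$.

- If $e\in S$, then $yt_f\le ryt_e\le ro_e\le rB(o)$.
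- If $e\notin S$, then $t_f\le\hat V_{-e}\le\hat c(S)\le\lambda c_o(S)$, so $yt_f\le\lambda^2B(o)$.

Part 3 holds in all three cases. ∎

## 5 The Pareto Frontier

### 5.1 Set Systems

**Theorem 5.1.** *Fix an upward-closed set system with two disjoint feasible sets. Let $\alpha\ge1$ and $m=\max\{\phi^*,\psi/\alpha\}$. For deterministic auctions,*

$$m\le\beta^*(\alpha)\le m+\phi^*+1\le2m+1.$$

*If $\phi^*$ and $\beta^*$ are both defined over randomized auctions, the same holds with lower bound $\max\{\phi^*,\psi/(2\alpha)\}$.*

*Proof.* Fixing the prediction of a $\beta$-robust auction gives an auction with frugality ratio $\beta$. Hence $\beta^*(\alpha)\ge\phi^*$, and Theorem 3.1 gives the other lower bound.

If $\alpha>\phi^*$, ignoring the prediction shows $\beta^*(\alpha)=\phi^*$. Otherwise apply Theorem 4.1 with

$$s=0,\qquad\lambda=1,\qquad K=r=\max\{2,(\psi+1)/\alpha\}.$$

Then $1/K+\delta\le\alpha$, so the auction is $\alpha$-consistent. Moreover, $r\le m+1$ and $C=1+\delta\le1+\alpha\le m+1$. If $M$ has ratio $\phi$, the robustness is at most $\phi+m+1$. Let $\phi$ tend to $\phi^*$. ∎

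For two parallel paths with $a\ge a'$ edges, the deterministic optimum is $\phi^*=\Theta(\sqrt{aa'})$ [KKT05]. Thus $\beta^*(\alpha)=\Theta(\sqrt{aa'}+a/\alpha)$. Perfect consistency costs a constant factor in robustness when $a=a'$, and a factor $\Theta(\sqrt a)$ when $a'=1$.

Taking $M$ to be VCG shows that every set system has a $1$-consistent auction with robustness at most $2\phi_{\rm VCG}+1$. Also, Theorem 4.1 is stated against $B$ and Theorem 3.1 against $F$. Theorem 5.1 therefore holds for every benchmark between the two, with $\phi^*$ measured against that benchmark.

### 5.2 General Service Costs

With finite service costs, whether a seller is indispensable depends on how much loss the buyer can tolerate. The role of $\psi/\alpha$ is played by

$$\rho(\alpha)=\inf\{q\ge1:\psi(q^2)\le\alpha q\}.$$

Define $\phi_B^*$ and $\beta_B^*$ as before, but with benchmark $B$.

**Theorem 5.2.** *For every procurement problem and $\alpha\ge1$, let $m=\max\{\phi_B^*,\rho(\alpha)\}$. Then $m/18\le\beta_B^*(\alpha)\le3m$. This holds within the deterministic class and within the randomized class.*

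*Proof.* For the upper bound we may again assume $\alpha\le\phi_B^*$. Take $q>\rho(\alpha)$, and apply Theorem 4.1 with $s=q^2$, $K=r=2q$ and $\lambda=1$. Then $\delta\le\alpha/2$, so $1/K+\delta\le\alpha$ and $C\le3q/2+\alpha/2$. The auction is $\alpha$-consistent and adds at most $2\max\{q,\alpha\}$ to the ratio of $M$. Taking infima gives $3m$.

For the lower bound, consider an $\alpha$-consistent, $\beta$-robust auction. As before, $\beta\ge\phi_B^*$. Put $s=36\beta^2$. We show that $\psi(s)\le18\alpha\beta$. Since $\psi$ is nonincreasing, this implies $\rho(\alpha)\le18\beta$.

Assume $\psi(s)\ge1$, and let $X,Y,f$ attain it, with dependent set $D$. Put $Z=(X\cup Y)\setminus\{f\}$. The inequality in Definition 2.3 is strict, so we can choose $\Delta>0$ with $d(X),d(Y)\le\Delta$ and $d(Z\setminus\{\ell\})\ge s\Delta$ for all $\ell\in D$. Predict $8\beta\Delta$ for $f$, zero on $Z$, and $s\Delta$ elsewhere.

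Fix $\ell\in D$ and raise its bid to $\Delta$, obtaining $b'$. Then $B(b')\le9\beta\Delta$. Every set avoiding both $f$ and $\ell$ costs at least $s\Delta$, so such a set is chosen with probability at most $9\beta^2/s=1/4$.

Lowering $f$'s bid in $b'$ to zero makes $B\le2\Delta$. By (2), $8\beta\Delta\,x_f(b')\le2\beta\Delta$, so $x_f(b')\le1/4$. Therefore $x_\ell(b')\ge1/2$. By (2) again, $\ell$ is paid at least $\Delta/2$ at the prediction. Consistency now gives $|D|\Delta/2\le9\alpha\beta\Delta$. ∎

### 5.3 Facility Location

We return to the benchmark $F$.

**Corollary 5.3.** *For metric facility location with at least two facilities, $0<\epsilon\le4/5$ and $\lambda\ge1$, there is a deterministic truthful auction whose cost is at most*

- $\min\{F,\ V+\epsilon F\}$ *when the prediction is correct;*
- $(1+\epsilon)\eta^2F$ *when $\eta\le\lambda$;*
- $(3+\max\{1/\epsilon,5\lambda^2\})F$ *always.*

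*Every deterministic truthful auction that guarantees $V+\epsilon F$ on all correctly predicted instances has robustness at least $1/\epsilon$.*

*Proof.* We first show $\psi(3)\le1$, using the nearest-facility rerouting familiar from local search [GT08]. Given $X,Y,f$, let $\pi$ be a facility of $Y$ closest to $f$. A user $u$ served by $f$ in $X$ has

$$\operatorname{dist}(u,\pi)\le\operatorname{dist}(u,f)+\operatorname{dist}(f,Y)\le2\operatorname{dist}(u,X)+\operatorname{dist}(u,Y).$$

Hence $d((X\setminus\{f\})\cup\{\pi\})\le2d(X)+d(Y)$, and no facility other than $\pi$ depends on $f$.

VCG has cost at most $3F$ [BDGT25]. Apply Theorem 4.1 with $M=\text{VCG}$, $s=3$, $K=5$ and $r=1/\epsilon$. Then $\delta\le\epsilon$, $1/K+\delta\le1$ and $C\le1+\epsilon$, which gives the three bounds.

For the lower bound, place one user and two facilities at the same point. This is a set system with $\psi=1$, and Theorem 3.1 applies. ∎

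## 6 Error Tolerance

In Theorem 4.1, the tolerance $\lambda$ does not multiply $r$ or the ratio of $M$. We can therefore raise it until the error bound meets the robustness bound.

**Theorem 6.1.** *Fix a set system, a truthful auction $M$ with frugality ratio $\phi$, and $\alpha\ge1$. Let $m=\max\{\phi,\psi/\alpha\}$. There is an $\alpha$-consistent truthful auction, deterministic if $M$ is, whose cost is at most $3\min\{\alpha\eta^2,m\}F(o)$ for all $o$ and $\hat o$.*

*Proof.* If $\alpha\ge\phi$, use $M$. Otherwise apply Theorem 4.1 with $s=0$, $K=2$, $r=2m$ and $\lambda^2=m/\alpha$. Then $\delta\le\alpha/2$, so the auction is $\alpha$-consistent and $C\le3\alpha/2$.

Part 3 bounds the ratio by $\phi+2m\le3m$. If $\eta>\lambda$, this is less than $3\alpha\eta^2$. If $\eta\le\lambda$, part 2 bounds the ratio by $3\alpha\eta^2/2$. ∎

If all minimal feasible sets have at most $n\ge1$ sellers, then $\psi\le\phi_{\rm VCG}\le n$. We obtain a $1$-consistent auction with ratio $3\min\{\eta^2,n\}$. If exact $1$-consistency is not required, a weighted deferred-acceptance auction [MS20] achieves the same bound without hiring redundant sellers.

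**Proposition 6.2.** *For such a set system, there is a deterministic truthful auction that hires a minimal feasible set at cost at most $3\min\{\eta^2,n\}B(o)$. For path auctions it runs in polynomial time.*

*Proof.* Choose disjoint feasible sets $X,Y$ minimizing $\sigma=\hat o(X\cup Y)$. Then $\sigma\le2\hat B$. For paths, this is a minimum-cost flow problem. If $\sigma>0$, set

$$t_\ell=\sigma/(2n)+\hat o_\ell\,\mathbf 1[\ell\in X\cup Y].$$

Start with all sellers and scan them in decreasing order of $b_\ell/t_\ell$, with fixed tie-breaking. Delete a seller whenever the rest remain feasible. The surviving set $W$ is minimal, so $t(W)\le3\sigma/2$. A survivor that lowers its bid is scanned no earlier and remains indispensable. The rule is therefore monotone, and each threshold can be found by trying all positions in the order.

Suppose two disjoint feasible sets have all their ratios at most $y$. Each survivor $\ell$ is absent from one of them, and would be deleted if it bid more than $yt_\ell$. The cost is then at most $3\sigma y/2$.

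The pair $X,Y$ allows $y=\eta$, giving cost at most $3\eta\hat B\le3\eta^2B(o)$. The pair attaining $B(o)$ allows $y=2nB(o)/\sigma$, giving $3nB(o)$.

If $\sigma=0$, use $t\equiv1$. The same argument bounds the cost by $nB(o)$, and $B(o)=0$ whenever $\eta$ is finite. ∎

The averaging argument of [ESS04] shows that this dependence on the error is optimal up to a constant.

**Proposition 6.3.** *Consider two parallel paths with $n$ edges each. For every finite $\eta\ge1$, every truthful auction, even a randomized one that knows $\eta$, has ratio at least $\frac14\min\{\eta^2,n\}$ on some instance with error $\eta$.*

*Proof.* Predict cost $1$ everywhere. Let $b^e$ assign cost $\eta$ to edge $e$ and $1/\eta$ to all other edges. For $e,f$ on different paths, let $b^{e,f}$ assign $\eta$ to both and $1/\eta$ to the rest.

A finite ratio requires $x_e(b^{e,f})+x_f(b^{e,f})\ge1$. By (2), $p_e(b^f)+p_f(b^e)\ge\eta$. Summing over the $n^2$ pairs shows that one of the $2n$ profiles $b^e$ has cost at least $\eta n/2$. Its benchmark is at most $\eta+n/\eta\le2\max\{\eta,n/\eta\}$. ∎

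## 7 Conclusion and Open Problems

For set systems, the price of using predictions is captured, up to constants, by two wrong bids: a seller asks for slightly more, and its replacement asks for much less. Beyond the difficulty of the problem without predictions, nothing else constrains the trade-off by more than a constant factor.

Several questions remain. Our bounds do not give the exact frontier when $\psi/\alpha$ is comparable to $\phi^*$, or the optimal frugality ratio for facility location. Computing the plan of Section 4.2 can be NP-hard. Finally, a characterization against the equilibrium benchmark of [KKT05] would also cover systems that have no two disjoint solutions.
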